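# Optimal Bayesian Network Classifiers in a High Dimensional Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest misclassification probability attainable for a Bayesian network whose number of nodes grows in proportion to the sample size, and we construct a classifier that attains it. Pavlenko and von Rosen found the best weighting of independent blocks of features for two classes, given the distribution of the blocks' discriminative power. Our classifier needs no such knowledge and has no tuning parameter. It is asymptotically as accurate as the best of *all* rules that are told the class differences at the nodes up to their order. The nodes may be dependent and non-Gaussian, and there may be any fixed number of classes, with unequal sample sizes. Under an averaging condition the limiting risk has a closed form. In the setting of Pavlenko and von Rosen it never exceeds the risk of the optimal weighting, and it is strictly smaller unless the standardized differences are spherically distributed. The gain can be arbitrarily close to 1/2.

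## 1 INTRODUCTION

A Bayesian network classifier fits a small conditional model at each node of a graph and multiplies the results [4]. When the nodes are about as numerous as the training observations, the estimation errors add up to a quantity of the same order as the distance between the classes. *Growing dimension asymptotics* [16,19] describes this loss exactly, and so allows us to ask how much of it can be avoided.

Pavlenko and von Rosen [17] gave an answer for two classes, equal sample sizes and independent blocks. They multiply the contribution of each block by a function of its estimated discriminative power, and their main result, Theorem 3 of [17], identifies the best such function. That function depends on the distribution of the true discriminative powers, which is assumed known. It is compared only with other weight functions, and the analysis excludes arcs between blocks.

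In this paper we remove these restrictions. We estimate the distribution of the standardized class differences from the training data, shrink the estimated differences accordingly, and insert the resulting parameters into the network. Theorem 1 shows that this classifier matches an oracle which may use any rule and which knows the differences up to their order. Theorem 2 computes the common limiting risk. Theorem 3 gives the exact gain over optimal weighting, and shows that the risk found in [17] is the minimax value when only the discriminative powers are specified.

## 2 OVERVIEW OF THE MODEL AND OF EARLIER CLASSIFIERS

An observation is $\mathbf x=(x_0,x_1,\dots,x_\kappa)$, where each $x_i$ may be a block of discrete or continuous features. The nodes of a given directed acyclic graph are numbered so that parents precede children. The root $x_0$ has the same law in all classes and may be absent. With respect to a product measure whose first factor is that law, the density is

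$$f(\mathbf x;\theta)=\prod_{i=1}^{\kappa}f_i(x_i\mid x_{\mathrm{pa}(i)};\theta_i),\qquad \theta_i\in\Theta_i\subset\mathbb R^m. \tag{1}$$

Class $j\in\{1,\dots,\nu\}$ has a known prior probability $\pi_j>0$ and an unknown parameter $\theta^j$. It supplies $n_j$ independent training observations. The risk $\mathcal R$ of a classifier is the probability of misclassifying a new observation, averaged over the training data.

The augmented naive Bayes model of [17] is the case with no arcs between the $x_i$, $\nu=2$ and $n_1=n_2=n$. Let $\kappa/n\to\rho$, let $H$ be the limiting distribution of the discriminative powers, and let $\chi(z;m,t)$ be the $\chi^2$ density with $m$ degrees of freedom and non-centrality $t$. For $\pi_1=\pi_2$, the optimal weight of [17] and its risk are

$$w_0(z)=\frac{\int t\,\chi(z;m+2,t)\,dH(t)}{z\int\chi(z;m,t)\,dH(t)},\qquad \mathcal R(w_0)=\Phi(-D_0/2), \tag{2}$$

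where

$$D_0^2=2\rho\int\frac{\left[\int t\,\chi(z;m+2,t)\,dH(t)\right]^2}{z\int\chi(z;m,t)\,dH(t)}\,dz .$$

Weighting of independent blocks is also developed by Serdobolskii [19]. Threshold rules for sparse Gaussian blocks, in a different asymptotic regime, are studied in [18].

For Gaussian features, empirical Bayes shrinkage was brought into classification by Greenshtein and Park [5] and Efron [3]. Dicker and Zhao [2] used the nonparametric maximum likelihood estimator of Kiefer and Wolfowitz [11] for this purpose, and [12] gives conditions under which the errors of such rules tend to zero. Our classifier carries their idea over to networks. Exact limiting Bayes risks are known for Gaussian classes with isotropically distributed means [13,20]. Our concern is the exact optimal risk for deterministic class differences of arbitrary shape, in the general model (1).

The oracle that knows the parameters up to order comes from compound decision theory [9]. For estimation, it is compared with coordinatewise rules in [6,14]. Estimation guarantees for the Kiefer–Wolfowitz estimator are given in [10], and recently for approximately normal or correlated data in [1,8]. We need only qualitative facts of these two kinds, but under second moment assumptions, and we prove them in Lemmas 3 and 5.

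## 3 HIGH-DIMENSIONAL FRAMEWORK

Let $n\to\infty$ with $m$, $\nu$ and the $\pi_j$ fixed. We assume that $\kappa/n\to\rho\in(0,\infty)$ and that each $\lambda_j=n_j/n$ has a positive finite limit. The graph, the families $f_i$ and the parameters may change with $n$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $c,C$ for positive constants that depend on neither $n$ nor $i$.

Call an array $u=(u_1,\dots,u_\kappa)$ *diffuse* if

$$\|u\|^2:=\sum_i|u_i|^2=O(1)\quad\text{and}\quad\max_i|u_i|=o(1).$$

For random arrays we read $O_P$ and $o_P$. Put $\lambda=\sum_j\lambda_j$ and $\theta^0=\sum_j\lambda_j\theta^j/\lambda$. We assume that the arrays $u^j=\theta^j-\theta^0$ are diffuse. Thus the classes stay at a bounded distance and no single node separates them.

Let $\ell_i(t)=\ln f_i(x_i\mid x_{\mathrm{pa}(i)};t)$, with dots for derivatives in $t$. The subscript $0$ on $P$ and $\mathsf E$ refers to $\theta^0$. Define

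$$I_i(\theta)=-\mathsf E_\theta\ddot\ell_i(\theta_i),\quad I_i=I_i(\theta^0),\quad s_i=\dot\ell_i(\theta_i^0),\quad J_i=\mathsf E_0[s_is_i'\mid x_0,\dots,x_{i-1}].$$

Conditions 1–3 below are assumed throughout. Condition 4 is assumed only where stated.

1. *Smoothness.* Each $\Theta_i$ is compact and convex, has diameter at most $C$, and contains the ball of radius $c$ about $\theta_i^0$. The density $f_i$ is positive and three times continuously differentiable in $t$, and $\int f_i=1$ can be differentiated twice under the integral. The first three derivatives of $\ell_i$ are bounded on $\Theta_i$ by a function $M_i(\mathbf x)\ge1$ with $\mathsf E_\theta M_i^4\le C$ for all $\theta$.

2. *Identifiability.* $\mathsf E_\theta[\ell_i(\theta_i)-\ell_i(t)]\ge c|t-\theta_i|^2$ for all $\theta$ and all $t\in\Theta_i$.

3. *Stability.* $\kappa^{-1}\sum_i|I_i(\theta^0+u)-I_i|\to0$ for every diffuse $u$.

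4. *Averaging.* $\sum_iu_i'(J_i-I_i)u_i\to0$ in $P_0$-probability for every diffuse $u$.

By Condition 1, both $\dot\ell_i(\theta_i)$ and $\ddot\ell_i(\theta_i)+\dot\ell_i(\theta_i)\dot\ell_i(\theta_i)'$ are martingale differences in $i$ under $P_\theta$. This property will replace the independence of the blocks. By Conditions 1 and 2, the eigenvalues of $I_i(\theta)$ lie in $[c,C]$ whenever $\theta_i$ is an interior point.

Taylor's formula bounds the Kullback–Leibler divergence between $P_\theta$ and $P_\vartheta$ by $C\|\theta-\vartheta\|^2$. Pinsker's inequality, and the data processing inequality for an event $A$, then give

$$\|f(\cdot;\theta)-f(\cdot;\vartheta)\|_1\le C\|\theta-\vartheta\|,\qquad P_\theta(A)\ln\frac1{P_0(A)}\le C\|\theta-\theta^0\|^2+\ln2. \tag{3}$$

In particular, convergence in $P_0$-probability carries over to $P_{\theta^0+u}$ when $\|u\|$ is bounded.

Conditions 3 and 4 hold for the following networks.

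- *Boundedly many ancestors.* Apply (3) to the subnetwork formed by node $i$ and its ancestors. The Cauchy–Schwarz inequality gives $|I_i(\theta^0+u)-I_i|\le C\max_k|u_k|^{1/2}$, so Condition 3 holds.
- *Independent blocks.* Here also $J_i=I_i$. Both conditions are therefore automatic in the model of [17].
- *Tree-augmented naive Bayes* on a fixed finite alphabet, with all table entries at least $c$. The transitions contract total variation by a factor $1-c$. Hence each marginal moves by at most $C\max_k|u_k|$, and Condition 3 holds for every tree. Moreover, the covariances between $J_i$ and $J_k$ decay geometrically with tree distance. If the degrees are bounded, the sum in Condition 4 thus has variance at most $\delta\|u\|^4+C_\delta\|u\|^2\max_i|u_i|^2$ for every $\delta>0$, and Condition 4 holds too.

We next standardize the class differences. Choose $a_1,\dots,a_\nu\in\mathbb R^{\nu-1}$, convergent as $n\to\infty$, such that the matrix with rows $\sqrt{\lambda_j}\,(\lambda^{-1/2},a_j')$ is orthogonal. In limit formulas $a_j$ denotes the limit. The *effect* of node $i$ is

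$$\gamma_i=\sqrt n\,I_i^{1/2}\sum_j\lambda_j\theta_i^ja_j',\qquad\text{so that}\qquad\theta_i^j=\theta_i^0+n^{-1/2}I_i^{-1/2}\gamma_ia_j. \tag{4}$$

It is an $m\times(\nu-1)$ matrix, which we also regard as a point of $\mathbb R^d$, $d=m(\nu-1)$. For $\nu=2$ and $n_1=n_2=n$ we take $\gamma_i=\sqrt{n/2}\,I_i^{1/2}(\theta_i^1-\theta_i^2)$. Then $|\gamma_i|^2$ is the discriminative power of [17].

The $u^j$ are diffuse exactly when

$$\sum_i|\gamma_i|^2=O(n),\qquad\max_i|\gamma_i|^2=o(n). \tag{5}$$

Let $G_n$ be the empirical distribution of the $\gamma_i$. By (5), the $G_n$ are tight and their weak limits have finite second moments.

Two standard devices will be used without comment. A limit that holds along every sequence of choices, such as orderings of the effects, holds uniformly over those choices. A limit proved for all deterministic diffuse arrays extends, by conditioning, to random diffuse arrays independent of the new observation.

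The first lemma concerns the new observation. Write

$$\Lambda(u)=\ln\frac{f(\mathbf x;\theta^0+u)}{f(\mathbf x;\theta^0)},\qquad\langle u,v\rangle=\sum_iu_i'I_iv_i.$$

**Lemma 1:** *(a) Fix $L$ and split the nodes into groups $b$ of at most $L$ consecutive nodes. Let $\Pi=\bigotimes_b\Pi_b$ be a law for $u$ with mean $\bar u$, under which $|u_b|\le r_b$ for a diffuse array $(r_b)$. Then $q=\int f(\cdot;\theta^0+u)\,\Pi(du)$ satisfies*

$$\|q-f(\cdot;\theta^0+\bar u)\|_1\to0.$$

*(b) Assume Condition 4. For finitely many diffuse arrays whose inner products converge, the variables $\Lambda(u)$ are asymptotically jointly normal under $P_0$, with means $-\frac12\lim\langle u,u\rangle$ and covariances $\lim\langle u,v\rangle$.*

**Proof:** (a) Let $\Lambda_b$ be the contribution of group $b$ to $\Lambda$, with gradient $s_b$ and Hessian $\ddot\ell_b$ at zero. Put $M_b=\sum_{i\in b}M_i$, and let $V_b$ be the covariance matrix of $\Pi_b$. Every bounded variable $X$ satisfies

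$$\ln\mathsf Ee^X=\mathsf EX+\tfrac12\mathsf{Var}X+O(\sup|X|^3).$$

Since $|\Lambda_b|\le r_bM_b$, this and Taylor's formula give

$$\ln\int e^{\Lambda_b}d\Pi_b=\Lambda_b(\bar u_b)+\tfrac12\operatorname{tr}\left[V_b(\ddot\ell_b+s_bs_b')\right]+O(r_b^3M_b^3).$$

The groups are consecutive, so the trace terms are martingale differences in $b$ under $P_0$. Their sum has variance $O(\sum r_b^4)=o(1)$. The remainders have total expectation $O(\sum r_b^3)=o(1)$.

Hence $q/f(\cdot;\theta^0+\bar u)\to1$ in $P_0$-probability, and by (3) also in $P_{\theta^0+\bar u}$-probability. The $L^1$ distance equals $2\mathsf E_{\theta^0+\bar u}(1-q/f(\cdot;\theta^0+\bar u))_+$, which tends to zero.

(b) Taylor's formula gives $\Lambda(u)=\sum u_i's_i+\frac12\sum u_i'\ddot\ell_i(\theta_i^0)u_i+o_P(1)$. The martingale $\sum u_i'(\ddot\ell_i(\theta_i^0)+J_i)u_i$ has variance $O(\sum|u_i|^4)=o(1)$. By Condition 4, therefore,

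$$\Lambda(u)=\sum_iu_i's_i-\tfrac12\langle u,u\rangle+o_P(1).$$

The martingale $\sum u_i's_i$ has conditional variance $\langle u,u\rangle+o_P(1)$, and $\sum\mathsf E_0|u_i's_i|^4\to0$. The martingale central limit theorem [7, Chapter 3], applied to linear combinations of the arrays, completes the proof. ∎

We turn to the training data. Let $\hat\theta_i^j$ maximize over $\Theta_i$ the sum of $\ell_i(t)$ over the $j$th sample, and put $\hat\theta^0=\sum_j\lambda_j\hat\theta^j/\lambda$. Let $B_i^j(t)$ be the mean of $-\ddot\ell_i(t)$ over that sample, and put $\hat I_i=\sum_j\lambda_jB_i^j(\hat\theta_i^j)/\lambda$. The standardized errors are

$$T_i^j=\sqrt{n_j}\,I_i^{1/2}(\hat\theta_i^j-\theta_i^j),\qquad Z_i=\sum_j\sqrt{\lambda_j}\,T_i^ja_j',\qquad Z_i^0=\sum_j\sqrt{\lambda_j/\lambda}\;T_i^j.$$

The pair $(Z_i^0,Z_i)$ is an orthogonal transform of $(T_i^1,\dots,T_i^\nu)$. Finally, let $K_i(h)$ be the contribution of node $i$ to the training log-likelihood when $\gamma_i$ is replaced by $h$ in (4).

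**Lemma 2:** *(a) $\mathsf E|T_i^j|^4\le C$. With probability tending to one, all eigenvalues of all the $\hat I_i$ lie in $[c,C]$.*

*(b) There are non-random sets $A_n$ of $\kappa-o(\kappa)$ nodes such that $\max_{i\in A_n}|\hat I_i-I_i|=o_P(1)$. For any fixed number of distinct nodes of $A_n$, the pairs $(Z_i^0,Z_i)$ are asymptotically independent and standard normal, uniformly in the choice of nodes.*

*(c) If $i\in A_n$ and $\gamma_i$ stays bounded, then uniformly for $h$ in bounded sets,*

$$K_i(h)=k_i-\tfrac12|\gamma_i+Z_i-h|^2+o_P(1),$$

*where $k_i$ does not depend on $h$.*

**Proof:** The sample mean of $\ell_i(t)-\ell_i(\theta_i^j)$ is nonnegative at $t=\hat\theta_i^j$, while its expectation at any $t$ is at most $-c|t-\theta_i^j|^2$. By the mean value theorem, $c|\hat\theta_i^j-\theta_i^j|$ is therefore at most the supremum over $t$ of the deviation of the sample mean of $\dot\ell_i(t)$ from its expectation.

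For functions indexed by a bounded subset of $\mathbb R^m$, with envelope and Lipschitz constant $M_i$, such a supremum has fourth moment at most $Cn_j^{-2}\mathsf EM_i^4$ [22, Theorem 2.14.1]. This proves the moment bound.

By fourth moments, each of $\hat\theta_i^j$, $B_i^j(\theta_i^j)$ and the sample mean of $M_i$ deviates by more than $\delta$ from its population value with probability at most $C\delta^{-4}n^{-2}$. A union bound over the $O(n)$ nodes gives, for every $\delta_n\to0$,

$$\max_i|\hat\theta_i^j-\theta_i^j|=o_P(1),\qquad\max_i\sup_{|t-\theta_i^j|\le\delta_n}|B_i^j(t)-I_i(\theta^j)|=o_P(1). \tag{6}$$

This completes (a).

By Condition 3 we can choose $A_n$ of size $\kappa-o(\kappa)$ on which $I_i(\theta^j)-I_i\to0$ uniformly, for every $j$. The first claim of (b) follows from (6). With probability tending to one all the maximizers are interior. For $i\in A_n$, the likelihood equation and (6) then give

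$$T_i^j=n_j^{-1/2}\sum_{\text{sample }j}I_i^{-1/2}\dot\ell_i(\theta_i^j)+o_P(1).$$

Scores at different nodes are uncorrelated, being martingale differences, and different samples are independent. Liapunov's theorem, applied across the training observations, proves (b).

For (c), expand the $j$th log-likelihood about $\hat\theta_i^j$ and use (6). Up to $o_P(1)$ and a term free of $h$, $K_i(h)$ equals

$$-\tfrac12\sum_j\left|\sqrt{\lambda_j}(h-\gamma_i)a_j-T_i^j\right|^2=-\tfrac12|h-\gamma_i-Z_i|^2-\tfrac12|Z_i^0|^2.\qquad∎$$

## 4 SHRINKING THE BAYESIAN NETWORK CLASSIFIER

By Lemma 2, a typical effect is observed with approximately standard normal noise. For a law $G$ on $\mathbb R^d$, let $g\sim G$ and $Y=g+Z$, where $Z$ is independent of $g$ and has the standard normal density $\varphi$. Put

$$p_G=G*\varphi,\qquad\eta_G(y)=\mathsf E[g\mid Y=y]=y+\nabla\ln p_G(y).$$

The second expression for $\eta_G$ is Tweedie's formula. Our classifier is built in three steps.

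1. Estimate the effects by $\hat\gamma_i=\sqrt n\,\hat I_i^{1/2}\sum_j\lambda_j\hat\theta_i^ja_j'$.

2. Let $\hat G$ maximize $\sum_i\ln p_G(\hat\gamma_i)$ over all laws $G$ on $\mathbb R^d$.

3. Shrink the class parameters and classify:

$$\tilde\theta_i^j=\hat\theta_i^0+n^{-1/2}\hat I_i^{-1/2}\eta_{\hat G}(\hat\gamma_i)a_j,\qquad\hat{\mathcal C}(\mathbf x)=\arg\max_j\pi_jf(\mathbf x;\tilde\theta^j). \tag{7}$$

A maximizer in step 2 exists because $G$ may be restricted to the convex hull of the $\hat\gamma_i$. Any measurable choice will do. If some $\hat I_i$ is not positive definite, or some $\tilde\theta_i^j$ lies outside $\Theta_i$, we classify arbitrarily. By Lemmas 2 and 4 this event has vanishing probability, and we disregard it.

We first control step 2. The argument is deterministic, so dependence between nodes plays no part in it. It uses the first order condition of Lindsay [15] and a bound on $|\eta_G(y)-y|$ that appears in [10].

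**Lemma 3:** *Let $F_n$ be the empirical law of finitely many points of $\mathbb R^d$, and let $\hat G$ maximize $\int\ln p_G\,dF_n$. Then*

$$\int|\eta_{\hat G}(y)-y|^4dF_n\le C\Big(1+\int|y|^2dF_n\Big).$$

*If $F_n$ converges weakly to the law with density $p_G$, then $\eta_{\hat G}\to\eta_G$ locally uniformly.*

**Proof:** Differentiating the likelihood along $(1-t)\hat G+tQ$ at $t=0$ shows that

$$\int\frac{p_Q}{p_{\hat G}}\,dF_n\le1\quad\text{for every law }Q. \tag{8}$$

Jensen's inequality for the posterior law gives $\exp(|\eta_{\hat G}(y)-y|^2/2)\le\varphi(0)/p_{\hat G}(y)$. Take $Q$ with density proportional to $e^{-|y|}$, so that $p_Q(y)\ge ce^{-|y|}$. Then

$$|\eta_{\hat G}(y)-y|^2\le C+2|y|+2\ln_+\frac{p_Q(y)}{p_{\hat G}(y)}.$$

Square this, use $(\ln_+r)^2\le r$, and apply (8). This proves the first claim.

For the second, let the sub-probability measure $G_*$ be a vague limit of $\hat G$ along a subsequence. Then $p_{\hat G}$ and its gradient converge locally uniformly to $p_{G_*}$ and its gradient. In (8), take $Q=G$ and add $\delta>0$ to the denominator. Letting $n\to\infty$ and then $\delta\to0$ gives $\int p_G^2/p_{G_*}\le1$. Thus $G_*\ne0$, and

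$$\int\frac{(p_G-p_{G_*})^2}{p_{G_*}}\le1-2+G_*(\mathbb R^d)\le0.$$

So $p_{G_*}=p_G$ for every such limit, and the claim follows. ∎

Write $\tilde\theta^j=\theta^0+e+v^j$, where $e=\hat\theta^0-\theta^0$ is an error common to all classes. From the definitions,

$$e_i=(n\lambda)^{-1/2}I_i^{-1/2}Z_i^0,\qquad v_i^j=n^{-1/2}I_i^{-1/2}\tilde\gamma_ia_j, \tag{9}$$

where

$$\tilde\gamma_i=\gamma_i+Z_i+I_i^{1/2}\hat I_i^{-1/2}\left(\eta_{\hat G}(\hat\gamma_i)-\hat\gamma_i\right),\qquad\hat\gamma_i=\hat I_i^{1/2}I_i^{-1/2}(\gamma_i+Z_i). \tag{10}$$

The norm of $e$ does not tend to zero. Part (c) of the next lemma shows that $e$ nevertheless cancels when the classes are compared.

**Lemma 4:** *Suppose that $G_n\to G$ weakly.*

*(a) We have $\kappa^{-1}\sum_i|\tilde\gamma_i-\gamma_i|^4=O_P(1)$, and the arrays $e$ and $v^j$ are diffuse.*

*(b) The empirical law of $(\gamma_i,Z_i,Z_i^0,\tilde\gamma_i)$ converges weakly in probability to the law of $(g,Z,Z^0,\eta_G(Y))$, where $Z^0$ is standard normal and independent of $(g,Z)$.*

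*(c) If $\mathbf x\sim P_0$ is independent of the training data, then*

$$\Delta_j:=\Lambda(e+v^j)-\Lambda(e)-\Lambda(v^j)=o_P(1).$$

**Proof:** By (5), (10) and Lemma 2(a), $\kappa^{-1}\sum|\hat\gamma_i|^2=O_P(1)$. Lemmas 2(a) and 3, with (10), now give the fourth moment bound. Consequently $\sum_i|v_i^j-u_i^j|^4=O_P(1/n)$, and likewise $\sum_i|e_i|^4=O_P(1/n)$. An array of length $O(n)$ with this property is diffuse, which proves (a).

Apply Lemma 2(b) to single nodes and to pairs of nodes. The average of a bounded Lipschitz function of $(\gamma_i,Z_i,Z_i^0)$ then has the required limiting mean, and its variance tends to zero. By (10) and Lemma 2(b), the empirical law of $\hat\gamma_i-\gamma_i-Z_i$ tends in probability to the point mass at zero. Hence that of $\hat\gamma_i$ tends to the law of $Y$. Lemma 3 and (10) give (b).

For (c), Taylor's formula gives

$$\Delta_j=\sum_ie_i'\ddot\ell_i(\theta_i^0)v_i^j+O\Big(\sum_iM_i(|e_i|+|v_i^j|)^3\Big).$$

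The remainder is $o_P(1)$ by (a). By (9), the main term has the form $n^{-1}\sum_iW_i\cdot(Z_i^0\otimes\tilde\gamma_i)$, where the tensors $W_i$ depend only on $\mathbf x$ and $\mathsf E_0|W_i|^2\le C$.

Let $[\cdot]_R$ denote projection onto the ball of radius $R$, and put $\xi_i=[Z_i^0]_R\otimes[\eta_G(\gamma_i+Z_i)]_R$. Hölder's inequality shows that $\kappa^{-1}\sum(|Z_i^0||\tilde\gamma_i|)^{4/3}=O_P(1)$. So, by (b), $\kappa^{-1}\sum|Z_i^0\otimes\tilde\gamma_i-\xi_i|$ converges in probability to a constant, and this constant vanishes as $R\to\infty$. Integrating over $\mathbf x$, we see that it suffices to treat $n^{-1}\sum W_i\cdot\xi_i$ for fixed $R$.

Since $\mathbf x$ is independent of the training data,

$$\mathsf E\Big(n^{-1}\sum_iW_i\cdot\xi_i\Big)^2\le Cn^{-2}\sum_{i,k}|\mathsf E\,\xi_i\otimes\xi_k|.$$

The terms on the right are bounded. They tend to zero uniformly over distinct $i,k\in A_n$ with effects in a fixed bounded set, because in the limit of Lemma 2(b) the factor $[Z_i^0]_R$ is centred and independent of the other factors. By tightness of $G_n$, the remaining pairs form an arbitrarily small fraction. ∎

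We now define the benchmark. Keep $\theta^0$ fixed, and let $\mathcal R(\mathcal C,\gamma)$ be the risk of a classifier $\mathcal C$ under the parameters (4). For a permutation $\sigma$ write $\gamma^\sigma=(\gamma_{\sigma(i)})_i$, and put

$$\bar{\mathcal R}(\mathcal C,\gamma)=\frac1{\kappa!}\sum_\sigma\mathcal R(\mathcal C,\gamma^\sigma),\qquad\mathcal R^*(\gamma)=\inf_{\mathcal C}\bar{\mathcal R}(\mathcal C,\gamma).$$

The infimum is over all measurable rules based on the training data and the new observation. These rules may depend on $\theta^0$ and on the complete list of effects. Only the order of the list is hidden from them.

The last lemma says that, in the normal model, a long unordered list is worth no more than its distribution. Let $(g_l,Y_l)$, $l\ge1$, be independent copies of $(g,Y)$. Let $\mathcal H_L$ be generated by $\mathbf Y=(Y_1,\dots,Y_L)$ and the unordered list of $g_1,\dots,g_L$.

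**Lemma 5:** *If $\mathsf E|g|^2<\infty$, then*

$$\varepsilon_L:=\mathsf E\left|\mathsf E[g_1\mid\mathcal H_L]-\eta_G(Y_1)\right|^2\to0\quad\text{as }L\to\infty.$$

**Proof:** For a real function $\psi$, put $\zeta=\mathsf E[\psi(g_1)\mid\mathcal H_L]-\mathsf E[\psi(g_1)\mid\mathbf Y]$. The map $\psi\mapsto\zeta$ is a linear contraction in $L^2$. It therefore suffices to show $\mathsf E\zeta^2\to0$ when $|\psi|\le1$.

Given $\mathbf Y$, the $g_l$ are independent with posterior laws $Q_{Y_l}$. The variable $\zeta$ is a symmetric function of them, has conditional mean zero, and is bounded by 2. Moreover, $\mathsf E[\zeta^2\mid\mathbf Y]=\mathsf E[\zeta\psi(g_1)\mid\mathbf Y]$.

Let $N$ be the set of $l\le L$ with $\|Q_{Y_l}-Q_{Y_1}\|_1\le\delta$. For $l\in N$, exchanging $g_1$ and $g_l$ leaves $\zeta$ unchanged and moves the conditional joint law by at most $2\delta$ in $L^1$. Averaging over $N$, and then using the Cauchy–Schwarz inequality and independence, we get

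$$\mathsf E[\zeta^2\mid\mathbf Y]\le4\delta+\mathsf E\Big[\frac\zeta{|N|}\sum_{l\in N}\psi(g_l)\Bigm|\mathbf Y\Big]\le4\delta+2|N|^{-1/2}.$$

The map $y\mapsto Q_y$ is continuous in $L^1$ by Scheffé's lemma, and $p_G>0$. Hence $|N|\to\infty$ almost surely. Let $L\to\infty$ and then $\delta\to0$. ∎

These lemmas lead to the main result, which needs neither Condition 4 nor convergence of $G_n$.

**Theorem 1:** *Under Conditions 1–3, for every sequence of effects satisfying (5), the classifier (7) satisfies*

$$\bar{\mathcal R}(\hat{\mathcal C},\gamma)-\mathcal R^*(\gamma)\longrightarrow0.$$

**Proof:** The difference is nonnegative. Passing to subsequences, we may assume $G_n\to G$. Draw $\sigma$ uniformly and generate the data with effects $\gamma^\sigma$. Lemmas 2 and 4 hold uniformly in $\sigma$.

*Step 1: a better informed oracle.* Fix $L$ and split the nodes into groups $b$ of $L$ consecutive nodes, the last possibly shorter. Let $\mathcal F$ be generated by the training data and the sets $\sigma(b)$. The likelihood factorizes over nodes. Given $\mathcal F$, the restrictions of $\sigma$ to the groups are therefore independent, with probabilities proportional to

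$$\exp\sum_{i\in b}K_i(\gamma_{\sigma(i)}). \tag{11}$$

Let $q_j$ be the density, given $\mathcal F$, of a new observation from class $j$. No rule has a conditional probability of success above $\int\max_j\pi_jq_j$. Hence

$$\bar{\mathcal R}(\hat{\mathcal C},\gamma)-\mathcal R^*(\gamma)\le\mathsf EX_n,\qquad X_n=\int\left(\max_j\pi_jq_j-\pi_{\hat{\mathcal C}}q_{\hat{\mathcal C}}\right)\in[0,1].$$

Put $\bar\gamma_i=\mathsf E[\gamma_{\sigma(i)}\mid\mathcal F]$ and $\bar u_i^j=n^{-1/2}I_i^{-1/2}\bar\gamma_ia_j$. By (5), Lemma 1(a) applies with $r_b^2=Cn^{-1}\sum_{k\in\sigma(b)}|\gamma_k|^2$, and gives $\|q_j-f(\cdot;\theta^0+\bar u^j)\|_1=o_P(1)$. Write $\tilde q_j=f(\cdot;\theta^0+v^j)$. By (3) and (9),

$$\|q_j-\tilde q_j\|_1\le C\sqrt{\omega_n}+o_P(1),\qquad\omega_n=\frac1\kappa\sum_i|\bar\gamma_i-\tilde\gamma_i|^2, \tag{12}$$

where $C$ does not depend on $L$.

*Step 2: the size of $\omega_n$.* Choose a node $U$ uniformly and independently of everything else. With probability tending to one, its group has $L$ members, all in the set $A_n$ belonging to $\gamma^\sigma$. List this group with $U$ first. Its effects are a sample without replacement from $G_n$. By Lemma 2(b), its pairs $(\gamma_{\sigma(i)},\gamma_{\sigma(i)}+Z_i)$ therefore converge jointly in law to $(g_l,Y_l)_{l\le L}$.

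By (11) and Lemma 2(c), $\bar\gamma_U$ differs by $o_P(1)$ from the value, at these pairs, of the continuous function

$$\frac{\sum_\tau g_{\tau(1)}\prod_l\varphi(Y_l-g_{\tau(l)})}{\sum_\tau\prod_l\varphi(Y_l-g_{\tau(l)})}=\mathsf E[g_1\mid\mathcal H_L].$$

Here $\tau$ runs over the permutations of $1,\dots,L$. By Lemma 4(b), $\tilde\gamma_U=\eta_G(\gamma_{\sigma(U)}+Z_U)+o_P(1)$. So for every $R$,

$$\limsup_n\mathsf E\min\left(|\bar\gamma_U-\tilde\gamma_U|^2,R\right)\le\varepsilon_L.$$

To remove the truncation, note that $\gamma_{\sigma(i)}+Z_i=\sqrt n\,I_i^{1/2}\sum_j\lambda_j\hat\theta_i^ja_j'$ is $\mathcal F$-measurable. Thus $\bar\gamma_i-\gamma_{\sigma(i)}=Z_i-\mathsf E[Z_i\mid\mathcal F]$, which has bounded fourth moment. With Lemma 4(a), this gives $\kappa^{-1}\sum|\bar\gamma_i-\tilde\gamma_i|^4=O_P(1)$. Using $t^2\le\min(t^2,R)+t^4/R$ and letting $R\to\infty$, we obtain

$$\limsup_n\mathsf E\min(\omega_n,1)\le\varepsilon_L. \tag{13}$$

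*Step 3: the decisions.* Since $f(\cdot;\tilde\theta^j)=\tilde q_j\exp(\Lambda(e)+\Delta_j)$, the rule $\hat{\mathcal C}$ maximizes $\pi_j\tilde q_j\exp\Delta_j$. With $\Delta=\max_j|\Delta_j|$, it follows that $\pi_{\hat{\mathcal C}}\tilde q_{\hat{\mathcal C}}\ge\exp(-2\Delta)\max_j\pi_j\tilde q_j$. Consequently

$$X_n\le2\sum_j\|q_j-\tilde q_j\|_1+\sum_j\int\min(1,2\Delta)\,\tilde q_j.$$

The last sum is $o_P(1)$, by Lemma 4(c), (3) and $\|v^j\|=O_P(1)$. Since $X_n\le1$, (12) and (13) give $\limsup_n\mathsf EX_n\le C\sqrt{\varepsilon_L}$. Let $L\to\infty$ and apply Lemma 5. ∎

Under the averaging condition the risk can be computed, and its limit is the same for every ordering of the effects. For a positive semidefinite $\nu\times\nu$ matrix $\Sigma$, take vectors $\mu_1,\dots,\mu_\nu$ with Gram matrix $\Sigma$. Let $\Psi(\Sigma)$ be the Bayes risk for the known populations $\mathcal N(\mu_j,I)$ with prior probabilities $\pi_j$.

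**Theorem 2:** *Assume Conditions 1–4 and (5). Let $G_n\to G$ weakly and $\langle u^j,u^k\rangle\to S_{jk}$, where $\mathcal J_{jk}:=S_{jj}+S_{kk}-2S_{jk}>0$ for $j\ne k$. Put*

$$\Sigma_{jk}=S_{jk}-\rho\,a_j'\,\mathsf E\left[(g-\eta_G(Y))'(g-\eta_G(Y))\right]a_k.$$

*Then*

$$\mathcal R(\hat{\mathcal C},\gamma)\to\Psi(\Sigma),\qquad\mathcal R^*(\gamma)\to\Psi(\Sigma),\qquad\inf_{\mathcal C}\max_\sigma\mathcal R(\mathcal C,\gamma^\sigma)\to\Psi(\Sigma).$$

**Proof:** Put $\beta_i=\tilde\gamma_i-\gamma_i$ and $\beta=\eta_G(Y)-g$. By Lemma 4(a), (5) and Hölder's inequality, the averages of $|\beta_i|^4$ and of $(|\beta_i||\gamma_i|)^{4/3}$ are $O_P(1)$. Lemma 4(b) therefore gives, in probability,

$$\frac1\kappa\sum_i\beta_i'\beta_i\to\mathsf E\beta'\beta,\qquad\frac1\kappa\sum_i\beta_i'\gamma_i\to\mathsf E\beta'g=-\mathsf E\beta'\beta.$$

The last equality holds because $\mathsf E[\beta\mid Y]=0$. By (4) and (9), both $\langle v^j,u^k\rangle$ and $\langle v^j,v^k\rangle$ tend to $\Sigma_{jk}$ in probability. In particular, $\Sigma$ is a Gram matrix.

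Condition on the training data and apply Lemma 1(b) to $v^1,\dots,v^\nu,u^j$. By Le Cam's third lemma [21, Example 6.7], passing from $P_0$ to $P_{\theta^j}$ adds to each limiting mean the covariance with $\Lambda(u^j)$. Thus, under class $j$,

$$(\Lambda(v^k))_k\ \Longrightarrow\ \left(\mu_k'W-\tfrac12|\mu_k|^2\right)_k,\qquad W\sim\mathcal N(\mu_j,I).$$

By Lemma 4(c) and (3), $\hat{\mathcal C}$ maximizes $\ln\pi_k+\Lambda(v^k)+o_P(1)$. Its limiting errors are therefore those of the normal Bayes rule, provided the $\mu_k$ are distinct, so that ties have probability zero.

To check this, put $\alpha=a_j-a_k$ for $j\neq k$. Then

$$|\mu_j-\mu_k|^2=\left(\mathcal J_{jk}-\rho\,\mathsf E|g\alpha|^2\right)+\rho\,\mathsf E|\eta_G(Y)\alpha|^2.$$

The bracket is nonnegative by Fatou's lemma. If the last term vanishes, the vector measure $g\alpha\,G(dg)$ has zero convolution with $\varphi$. Fourier transformation then shows that $g\alpha=0$ almost surely, and the bracket equals $\mathcal J_{jk}>0$.

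This proves the first limit. The hypotheses are unchanged by permuting the effects, so that limit holds uniformly in $\sigma$. Theorem 1 gives the second limit. The third quantity lies between $\mathcal R^*(\gamma)$ and $\max_\sigma\mathcal R(\hat{\mathcal C},\gamma^\sigma)$. ∎

For two classes, write $\mathcal J=\mathcal J_{12}$. With independent blocks this is the limiting cross-entropy distance of [17]. Put $\rho_j=\lim\kappa/n_j$ and $\pi_0=\ln(\pi_2/\pi_1)$. Since $|a_1-a_2|^2=1/\lambda_1+1/\lambda_2$, the class-wise errors of $\hat{\mathcal C}$ satisfy

$$\mathcal E_1\to\Phi\left(-\frac D2+\frac{\pi_0}D\right),\qquad\mathcal E_2\to\Phi\left(-\frac D2-\frac{\pi_0}D\right),$$

where

$$D^2=\mathcal J-(\rho_1+\rho_2)\,\mathsf E|g-\eta_G(Y)|^2. \tag{14}$$

The subtracted term is the unavoidable cost of high dimensionality. A vanishing fraction of the nodes may carry a positive share of $\mathcal J$. Such nodes do not affect $G$, so (14) shows that their share is retained in full.

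We can now compare with optimal weighting. Let $H_\kappa$ be empirical distributions of $\kappa$ nonnegative numbers, with $H_\kappa\to H$ weakly and $\int t\,dH_\kappa\to\int t\,dH\in(0,\infty)$. Let $\Gamma_n$ be the set of all arrays of effects whose discriminative powers $|\gamma_i|^2$ have empirical distribution $H_\kappa$. These arrays satisfy (5), by uniform integrability.

**Theorem 3:** *Assume Conditions 1–4, $\nu=2$, $n_1=n_2=n$ and $\pi_1=\pi_2$. Let $w_0$, $D_0$ and $\mathcal R(w_0)$ be as in (2).*

*(a) If $\gamma\in\Gamma_n$ and $G_n\to G$, then $\mathcal R(\hat{\mathcal C},\gamma)\to\Phi(-D/2)$, where*

$$D^2=D_0^2+2\rho\,\mathsf E\left|\eta_G(Y)-w_0(|Y|^2)Y\right|^2. \tag{15}$$

*The limit equals $\mathcal R(w_0)$ if $G$ is invariant under all orthogonal maps, and is strictly smaller otherwise.*

*(b) Both $\sup_{\gamma\in\Gamma_n}\mathcal R(\hat{\mathcal C},\gamma)$ and $\inf_{\mathcal C}\sup_{\gamma\in\Gamma_n}\mathcal R(\mathcal C,\gamma)$ tend to $\mathcal R(w_0)$.*

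**Proof:** (a) Here $\mathcal J=2\rho\,\mathsf E|g|^2$, so (14) becomes $D^2=2\rho\,\mathsf E|\eta_G(Y)|^2$. For bounded $w$, differentiate $\mathsf E[w(|rg+Z|^2)\mid g]$ at $r=1$, using $2\partial_t\chi(z;m,t)=\chi(z;m+2,t)-\chi(z;m,t)$. This gives

$$\mathsf E\left[w(|Y|^2)\,g'Y\mid g\right]=|g|^2\int w(z)\chi(z;m+2,|g|^2)\,dz.$$

Hence the conditional expectation of $g'Y$ given $|Y|$ is $|Y|^2w_0(|Y|^2)$. It follows that $w_0(|Y|^2)Y$ is the $L^2$ projection of $g$, and so also of $\eta_G(Y)$, onto the vectors of the form $w(|Y|^2)Y$. Its squared norm is $D_0^2/(2\rho)$. Pythagoras' theorem gives (15).

If $G$ is invariant, then $p_G$ is radial, so $\eta_G(y)$ has the form $w(|y|^2)y$ and $D=D_0$. Conversely, if $D=D_0$, then $\nabla\ln p_G(y)=(w_0(|y|^2)-1)y$ for $y\neq0$. Integration along rays shows that $p_G$ is radial, and Fourier transformation shows that $G$ is invariant.

(b) Every sequence of arrays in $\Gamma_n$ has a subsequence along which $G_n$ converges. So (a) gives $\limsup_n\sup_{\Gamma_n}\mathcal R(\hat{\mathcal C},\gamma)\le\mathcal R(w_0)$.

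For the lower bound, give the prescribed lengths independent uniform directions. Then $G_n$ converges in probability to an invariant law, so the same holds for some deterministic sequence of arrays. All permutations of these arrays lie in $\Gamma_n$. The last limit of Theorem 2, together with (a), finishes the proof. ∎

Thus $\mathcal R(w_0)$, which [17] attains with $H$ known, is the worst-case risk of a classifier that does not know $H$.

**Example:** Let $H$ be a point mass at $t>0$, so that $\mathcal J=2\rho t$, and suppose that all the effects are equal. Then $\eta_G(Y)=g$, and the risk of $\hat{\mathcal C}$ tends to $\Phi(-\sqrt{\mathcal J}/2)$. This is the Bayes risk for known parameters.

On the other hand, $\chi(z;k+2,0)=z\chi(z;k,0)/k$. The Poisson mixture representation of the non-central density therefore gives $w_0\le t/m$, and so

$$D_0^2\le\mathcal J\,\frac{t(m+t)}{m^2}.$$

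For $m=3$, $\rho=50$ and $t=0.16$, the limiting risk of $\hat{\mathcal C}$ is $\Phi(-2)\approx0.023$, whereas $\mathcal R(w_0)>0.31$. Taking first $\mathcal J$ and then $\rho$ large brings the two risks arbitrarily close to $0$ and $1/2$.

## 5 Conclusions and open directions

We have shown that a Bayesian network with empirically shrunken parameters matches the best of all classifiers that know the effects up to order. Under the averaging condition, its risk is that of a known normal problem, with the class distances reduced by the error of estimating an effect in standard normal noise. The optimal weighting of [17] attains this risk precisely for spherically distributed effects.

Condition 4 cannot be dropped from Theorem 2. Let $x_i\mid x_0\sim\mathcal N(\theta_ix_0,1)$ for all $i$, where $x_0$ is positive, bounded and non-constant, with $\mathsf Ex_0^2=1$. Theorem 1 applies. Given $x_0$, the variables $\Lambda(v^k)$ are exactly normal, with all inner products multiplied by $x_0^2$. For two equally likely classes the optimal risk therefore tends to $\mathsf E\,\Phi(-x_0D/2)$, which exceeds $\Phi(-D/2)$ by Jensen's inequality. A closed form for general networks with such dominant nodes is left open.

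Our results are limits without rates of convergence, and they take the graph as given. Natural next questions are the rate in Theorem 1, the regime $\kappa/n\to\infty$, and the cost of learning the graph from the same data.
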